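# Tight Limits on Steady-State HVAC Control with Unknown Wall Heat Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study multi-zone Heating Ventilation and Air Conditioning (HVAC) control when the steady-state model is known, but the heat gains and wall heat capacities are not. We consider all smooth, time-invariant, finite-dimensional controllers that measure zone temperatures and their derivatives. We require local exponential stability for all wall capacities, however large. Firstly, we give a four-zone building in which no such controller solves the comfort–energy problem of Zhang et al. Their distributed controller is destabilized by sufficiently heavy walls for every choice of gains. Secondly, for the comfort cost with $N$ equally weighted zones and damper limits as the only operating constraints, we show that the best worst-case approximation ratio is exactly $N$. Independent integral thermostats attain it, so centralization gains nothing in the worst case. Finally, for buildings made of constant-volume and unsaturated variable-volume zones, operated near a design load, allowing an arbitrarily small additive error lowers the ratio to exactly $N^2/(4(N-1))$. Both lower bounds use one variable-volume zone and $N-1$ constant-volume zones.

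## I. Introduction

HVAC systems consume a large share of the energy used in buildings, and the heat gains they must remove are difficult to measure. It is therefore attractive to let feedback find the best operating point.

Zhang, Shi, Yan, Malkawi and Li [1] do this with primal-dual algorithms that recover the heat gains from the zone temperatures and their derivatives. Their convergence theorems concern first-order Resistance-Capacitance (RC) models, in which walls store no heat. Wall storage does not change the steady-state problem, and they conclude that higher order models do not affect the design [1, Remark 1]. This suggests that one optimal controller could serve all such models.

On the other hand, controllers that optimize a steady state [2] are commonly stabilized by making them slower than the plant, and particular algorithms can fail otherwise [3]. The closest results without this separation are due to Bianchi and Dörfler [4], [5]. They give sufficient conditions for gradient feedback to converge at every gain, which can be enforced by regularizing the cost. They do not bound the loss that *every* controller must accept. Agner et al. [6] show that decentralized anti-windup control of saturated networks is globally stable and optimal for a particular family of costs, different from the quadratic cost in [1].

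**Contribution of this paper.** We prove limits for all smooth, time-invariant, finite-dimensional temperature feedback controllers, including centralized ones, that are exponentially stable for all wall capacities.

To begin with, we rule out exact optimality in a four-zone example built mostly from the parameters of [1]. For the comfort cost, we rule it out in every building, on any open set of loads where a fixed nonempty proper subset of the dampers saturates and the other constraints are slack (Section III).

We then compute the loss near a design load, in buildings with constant-volume and unsaturated variable-volume zones (Section IV). In terms of a coupling number $W$, the comfort ratio $1+W$ is achievable. With an arbitrarily small additive error, it becomes $(1+W)^2/(4W)$ for $W>1$, and $1$ otherwise. Both values are optimal in every such building with one variable-volume zone.

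Several tools are classical. The example follows the determinant sign test of [7] and the cross-coupling of the quadruple-tank process [8]. Our thermostat convergence proof is a standard passivity argument, as in [9]. Our second controller uses regularization and a small-gain argument in the spirit of [5], and its lower bound uses the chain of equal lags familiar from the secant condition [10].

*Notation:* $\mathbf 1_i$ is the $i$th unit vector, $\circ$ is the entrywise product, $\|\cdot\|$ is the Euclidean or spectral norm, and $\Pi=\{s\in\mathbb C:\operatorname{Re}s>0\}$.

## II. Problem Setup

### A. Thermal dynamic model

A building is a connected graph of $N\ge2$ zones. Zone $i$ has temperature $T_i$, capacity $C_i>0$, air flow $m_i\ge0$, heat gain (or load) $Q_i\ge0$ and resistance $R_i$ to the outside. The wall between zones $i$ and $j$ has conductance $g_{ij}=1/R_{ij}$. We work in the cooling mode, where the outdoor temperature $T^o$ exceeds the supply temperature $T^s$.

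Put $x_i=T_i-T^s$, $b_i=1/R_i$ and $u_i=c_am_i$, where $c_a$ is the specific heat of air. Let $L$ be the Laplacian with weights $g_{ij}$. The first-order model of [1] is

$$\operatorname{diag}(C_i)\,\dot x=-Y(u)x+a,\tag{1}$$

where $Y(u)=L+\operatorname{diag}(b+u)$ and $a=(T^o-T^s)b+Q$. A symmetric positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Hence the steady state $Y(u)^{-1}a$ is positive.

A *realization* of the building replaces each wall by finitely many parallel chains of resistors, of total conductance $g_{ij}$, with a positive heat capacity at each interior node. Model (1) has no interior nodes, and the second-order model in [1, Remark 1] has one at the middle of each wall. If $\chi$ collects all node temperatures minus $T^s$, then

$$\mathcal C\dot\chi=-\mathcal A\chi+P(a-u\circ x),\qquad x=P^\top\chi.\tag{2}$$

Here $\mathcal C$ is positive diagonal and $P^\top$ selects the zones. The matrix $\mathcal A$ is symmetric positive definite with nonpositive off-diagonal entries. Its Schur complement on the zones is $Y(0)$, so all realizations have the same steady-state zone temperatures.

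### B. The optimization problem

With $e_i=T_i-T_i^{set}$ and weights $r_i>0$, the comfort and energy costs are

$$J=\frac12\sum_ir_ie_i^2,\qquad E=\frac1\eta\sum_iu_ix_i+k_f\Big(\sum_im_i\Big)^3,$$

where $\eta,k_f>0$. For $w\ge0$ and $T_i^{min}<T_i^{set}<T_i^{max}$, the problem in [1] is

$$\begin{aligned}
\min\quad&J+wE&&\text{(3a)}\\
\text{s.t.}\quad&Y(u)x=a&&\text{(3b)}\\
&T_i^{min}\le T_i\le T_i^{max}&&\text{(3c)}\\
&m_i^{min}\le m_i\le m_i^{max}&&\text{(3d)}\\
&\textstyle\sum_im_i\le\overline m.&&\text{(3e)}
\end{aligned}$$

### C. Controllers and a stability test

We allow any controller

$$\dot\xi=f(\xi,T,\dot T),\qquad m=\phi(\xi,T)\tag{4}$$

with finite-dimensional, possibly empty, state. It may depend on every parameter of (1) and (3) except $Q$. It may not depend on the realization. Thus its equilibria $(\xi,T,m)$ are the same in all realizations.

**Definition 1.** An equilibrium is *robust* if $f,\phi$ are $C^1$ near it and the closed-loop Jacobian is Hurwitz in every realization. A controller is *robust on* an open set $\mathcal Q$ of loads if it has a continuous branch of robust equilibria, indexed by $Q\in\mathcal Q$, that satisfy (3d). Its cost is evaluated on this branch.

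Suppose an equilibrium has a Hurwitz Jacobian in model (1). Let $\Sigma(s)$ be the linearized closed-loop transfer matrix from $Q$ to $T$ in that model. The implicit function theorem gives $\Sigma(0)=\partial T/\partial Q$ along the branch. Also, $s\Sigma(s)\to\operatorname{diag}(1/C_i)$ as $s\to\infty$.

Eliminating the wall nodes shows that a realization acts as model (1) with an additional load $-\Delta(s)T$. The matrix $\Delta$ is rational, has only negative real poles, and satisfies $\Delta(0)=0$. For example, consider a wall $(j,i)$ with one node of capacity $c$, joined to the zones by conductances $\gamma_j,\gamma_i$. It contributes

$$\Delta(s)=\frac{g_{ij}\tau s}{1+\tau s}\,vv^\top,\qquad v=\beta^{-1/2}\mathbf 1_j+\beta^{1/2}\mathbf 1_i,\tag{5}$$

where $\tau=c/(\gamma_j+\gamma_i)$ and $\beta=\gamma_i/\gamma_j$.

We will repeatedly use Hurwitz's theorem: a locally uniform limit of analytic functions without zeros in $\Pi$ has no zeros in $\Pi$, unless it vanishes identically. Every limit below is rational and equals $1$ at the origin, so the exception never occurs.

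**Lemma 1.** *Every zero of $\det(I+\Sigma(s)\Delta(s))$ in $\Pi$ is an eigenvalue of the closed-loop Jacobian in that realization. At a robust equilibrium, $\det(I+\Sigma(0)\Delta(z))$ has no zeros in $\Pi$ for any realization.*

*Proof:* If $(I+\Sigma(s_0)\Delta(s_0))v=0$ with $v\neq0$, then the temperature perturbation $v\exp(s_0t)$, together with the corresponding wall and controller responses, solves the linearized system.

For the second claim, multiply all wall capacities by $M$, which replaces $\Delta(s)$ by $\Delta(Ms)$. Then $\det(I+\Sigma(z/M)\Delta(z))$ has no zeros in $\Pi$. Let $M\to\infty$. ∎

## III. Limit I: Exact Optimality

### A. An illustrating example

Consider four zones forming the cycle $1,2,3,4$. In units of kW, kJ, kg, s and °C, we take from [1, Section V]

$$C_i=20,\quad R_i=15,\quad c_a=1.012,\quad T^s=12.8,\quad k_f=2,$$
$$\eta=2.9,\quad r_i=0.1,\quad w=1,\quad m_i^{min}=0.01,\quad\overline m=0.5.$$

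Choose $T^o=30$, all set points $24$ and all comfort ranges $[22.5,25.5]$. Let $R_{12}=R_{34}=20$, $R_{23}=R_{41}=25$ and $m^{max}=(0.1,0.45,0.1,0.45)$. Let $\bar Q\approx(1.165,0.470,1.165,0.470)$ be the load whose steady state is $T=(25.5,23.5,25.5,23.5)$ when all $m_i=0.1$.

**Theorem 1.** *For loads near $\bar Q$, this building satisfies Slater's condition, and it satisfies the convexity assumption [1, Assumption 3] throughout the comfort ranges.*

*Suppose a controller (4) has a continuous branch of equilibria solving (3) near $\bar Q$, and at $\bar Q$ it is locally $C^1$ with a Hurwitz Jacobian in model (1). Give each of the walls $(1,2)$ and $(3,4)$ a midpoint node with time constant $\tau$. Then the Jacobian at $\bar Q$ has a positive eigenvalue whenever*

$$\|\Sigma(1/\tau)-\Sigma(0)\|<14\ {}^\circ\mathrm C/\mathrm{kW},\tag{6}$$

*and hence for all sufficiently large $\tau$. In particular, such walls destabilize the distributed controller of [1, Section IV] for any positive gains.*

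*Proof:* Eliminate $m$ using (3b), and let $h(x)=\sum_im_i$. Differentiation gives

$$c_a\nabla h=-Y(u)(1/x_1,\dots,1/x_4)^\top,$$

$$c_a\partial_i^2h=\frac{2(a_i+\sum_jg_{ij}x_j)}{x_i^3},\qquad c_a\partial_i\partial_jh=-g_{ij}(x_i^{-2}+x_j^{-2})\quad(j\ne i).$$

We have $9.7\le x_i\le12.7$, $a_i>1.5$ and $\sum_jg_{ij}=0.09$. After multiplying row $i$ of the Hessian by $c_ax_i^2$, its diagonal entry exceeds $0.37$, while the other absolute values sum to less than $0.25$. So the Hessian is positive definite, and the reduced problem is convex with a strongly convex objective.

At the stated point, the active constraints are $T_i\le25.5$ and $(a-Y(0)x)_i-c_am_i^{max}x_i\le0$ for $i=1,3$. Their gradients are independent because

$$G=\begin{pmatrix}g_{12}&g_{14}\\g_{32}&g_{34}\end{pmatrix}=\begin{pmatrix}0.05&0.04\\0.04&0.05\end{pmatrix}$$

is invertible. This also gives Slater's condition.

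The objective has gradient $0.1e_i-1/43.5+0.96\,\partial_ih$. To four decimals, this is $0.1157$ in zones $1,3$ and $-0.0891$ in zones $2,4$. Let $\mu$ be the common multiplier of the two flow constraints and $\nu$ that of the two temperature constraints. Stationarity reads

$$-0.0891+0.09\mu=0,\qquad 0.1157-0.2579\mu+\nu=0.$$

Thus $\mu\approx0.99$ and $\nu\approx0.14$ are positive, and the same four constraints determine the optimum for all nearby loads. Consequently, the only nonzero block of $\Sigma(0)$ is

$$\partial(T_2,T_4)/\partial(Q_1,Q_3)=-G^{-1}.$$

Put $U=[\mathbf 1_1+\mathbf 1_2,\ \mathbf 1_3+\mathbf 1_4]$. By (5), $\Delta(1/\tau)=UU^\top/40$, so

$$\det\big(I+\Sigma(1/\tau)\Delta(1/\tau)\big)=40^{-2}\det\big(40I+U^\top\Sigma(1/\tau)U\big).$$

The symmetric matrix $40I+U^\top\Sigma(0)U=40I-G^{-1}$ has eigenvalues $260/9$ and $-60$. Since $\|U\|^2=2$, condition (6) perturbs it by less than $28<260/9$, and its determinant stays negative. But $\det(I+\Sigma(s)\Delta(s))=1$ at $s=0$. There is therefore a zero in $(0,1/\tau)$, and Lemma 1 applies.

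For the controller of [1], set the inactive multipliers to zero. This defines a locally invariant smooth subsystem of the form (4). In model (1), its Jacobian is block triangular, with blocks for the primal-dual algorithm, the low-pass filter and the plant. The last two are Hurwitz. So is the first, because the objective has a positive definite Hessian and the active constraints are linear and independent. The argument above thus applies, and instability of the subsystem implies instability of the whole system. ∎

**Remark 1.** The matrix $\Sigma(1/\tau)$ is the average of the linearized step response against the density $\tau^{-1}\exp(-t/\tau)$. So an optimal controller that tolerates walls with time constant $\tau$ must respond slowly on that time scale, even when the actual walls store no heat. Theorem 1 does not contradict the convergence theorems of [1], but it shows that the distributed one does not extend to the second-order model.

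### B. The general case

A zone can assist a saturated neighbor by cooling itself when the neighbor's load rises. The next lemma shows that robustness forbids this if the zone rejects its own load exactly.

**Lemma 2.** *Let $i,j$ be neighbors. If $\Sigma_{jj}(0)=\Sigma_{ij}(0)=0$ at a robust equilibrium, then $\Sigma_{ji}(0)\ge0$.*

*Proof:* Give wall $(j,i)$ two nodes, and let the resistance between zone $j$ and the first node tend to zero. With $v$ as in (5), the limit is

$$\Delta(s)=cs\,\mathbf 1_j\mathbf 1_j^\top+Hvv^\top,\qquad H=\frac{g_{ij}\tau s}{1+\tau s}.$$

Here $c,\beta>0$ and $\tau\ge0$ are arbitrary, and $\tau=0$ means that the second node is absent. By Lemma 1 and Hurwitz's theorem,

$$\det(I+\Sigma\Delta)=(1+cs\Sigma_{jj})(1+Hv^\top\Sigma v)-csH(\mathbf 1_j^\top\Sigma v)(v^\top\Sigma\mathbf 1_j)\tag{7}$$

has no zeros in $\Pi$.

The function $\Sigma_{jj}$ is not identically zero, by its behavior at infinity. Write $\Sigma_{jj}(s)=\sigma s^p+O(s^{p+1})$ with $p\ge1$ and $\sigma\ne0$. Take $\tau=0$, $c=M^{p+1}$ and $s=z/M$. As $M\to\infty$, (7) tends to $1+\sigma z^{p+1}$. This polynomial has a zero in $\Pi$ unless $p=1$ and $\sigma>0$, so these two conditions hold.

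Next write $\Sigma_{ij}(s)=\sigma's+O(s^2)$, and take $\tau=M$, $c=M^2$ and $s=z/M$. Now $H=g_{ij}z/(1+z)$, and (7) tends to

$$(1+\sigma z^2)\big(1+H\Sigma_{ji}(0)+\beta H\Sigma_{ii}(0)\big)-H\Sigma_{ji}(0)(\sigma+\beta\sigma')z^2.$$

Letting $\beta\to0$ gives $1+\sigma z^2+H\Sigma_{ji}(0)$. Multiplying by $1+z$, we find that

$$\sigma z^3+\sigma z^2+\big(1+g_{ij}\Sigma_{ji}(0)\big)z+1$$

has no zeros in $\Pi$. The Routh condition for a cubic requires $\sigma(1+g_{ij}\Sigma_{ji}(0))\ge\sigma$, which is the claim. ∎

Partition the zones into nonempty sets $S$ and $F$, and fix the flows in $S$. Define

$$G=(g_{ij})_{i\in S,\,j\in F},\qquad\Theta=Y(u)_{SS}^{-1}G,\qquad D=\operatorname{diag}(r_i),$$

with $g_{ij}=0$ for non-neighbors. The matrix $\Theta$ is nonnegative and nonzero. Its row sums are below $1$, since $Y(u)$ has positive row sums. The rows of (3b) in $S$ become

$$e_S=d+\Theta e_F,\qquad d=Y(u)_{SS}^{-1}Q_S+\text{const}.\tag{8}$$

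Subject to (8), the minimizer of $J$ is

$$e_F=-(D_F+\Theta^\top D_S\Theta)^{-1}\Theta^\top D_Sd.\tag{9}$$

**Theorem 2.** *Consider any building with $w=0$. Suppose that on a nonempty open set $\mathcal Q$, the optimum has the flows in $S$ at fixed limits, the flows in $F$ strictly within their limits, and (3c), (3e) slack. Then no controller is both robust and optimal on $\mathcal Q$.*

*Proof:* The optimum is given by (8)–(9), which do not involve $Q_F$. So the columns of $\Sigma(0)$ indexed by $F$ would vanish. Moreover,

$$\sum_{j\in F,\,i\in S}\Sigma_{ji}(0)g_{ij}=-\operatorname{tr}\big[(D_F+\Theta^\top D_S\Theta)^{-1}\Theta^\top D_S\Theta\big]<0.$$

Some neighboring pair would then violate Lemma 2. ∎

## IV. Limit II: The Best Approximation Ratio

### A. The coupling number

A *mixed building* has constant-volume zones $S$, with $m_i^{min}=m_i^{max}$, and variable-volume zones $F$. It also has a design load $\bar Q>0$ at which $e=0$ is a steady state $(\bar x,\bar u)$, with the flows in $F$ strictly within their limits and (3e) slack. Thus $d=Y(u)_{SS}^{-1}(Q_S-\bar Q_S)$.

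Throughout this section, $\mathcal Q$ is a sufficiently small open ball around $\bar Q$, on which (9) is feasible. Define

$$A=D_S^{1/2}\Theta D_F^{-1/2},\qquad W=\|A\|^2,\qquad\tilde d=D_S^{1/2}d.$$

The optimal comfort cost on $\mathcal Q$ is

$$J^*=\tfrac12\tilde d^\top(I+AA^\top)^{-1}\tilde d.\tag{10}$$

If $F$ consists of one zone, we label it $0$ and write $y=e_0$ and $\theta=\Theta$. Then $W=\sum_{i\in S}r_i\theta_i^2/r_0$. The load $Q_S=\bar Q_S+tG$ gives $d=t\theta$ and

$$\frac{2J}{r_0}=y^2+W(t+y)^2,\qquad\frac{2J^*}{r_0}=\frac{Wt^2}{1+W}.\tag{11}$$

### B. A decentralized algorithm

Give each zone an integral thermostat with any gain $k_i>0$:

$$\dot u_i=k_ie_i,\quad\text{stopped whenever it would violate (3d).}\tag{12}$$

**Theorem 3.** *Let $w=0$.*

*(i) In every building and realization, under any constant load, the thermostats converge from every initial state satisfying (3d). The limiting cost is at most $\sum_ir_i/\min_ir_i$ times the minimum of $J$ subject to (3b) and (3d).*

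*(ii) In every mixed building, they are robust on $\mathcal Q$ and achieve $J\le(1+W)J^*$.*

*(iii) In every mixed building with $|F|=1$, a robust controller with $J\le\alpha J^*$ on $\mathcal Q$ has $\alpha\ge1+W$. For given weights, the supremum of $1+W$ over these buildings is $\sum_ir_i/\min_ir_i$.*

In particular, the best worst-case ratio for equal weights is $N$.

*Proof:* (i) Let $e(u)$ be the steady-state error. Apply Brouwer's theorem to the projection of $u+e(u)$ onto the damper limits. This gives an equilibrium $(\hat\chi,\hat u)$, at which $\hat e_i>0$ forces maximum flow and $\hat e_i<0$ forces minimum flow. Denote deviations from it by $\delta$, and put

$$V=\tfrac12\delta\chi^\top\mathcal C\,\delta\chi+\sum_i\frac{\hat x_i}{2k_i}\delta u_i^2.$$

The stopping rule and $\delta u_i\hat e_i\le0$ give $\delta u_i\dot u_i\le k_i\delta u_ie_i\le k_i\delta u_i\delta x_i$. Since $u_ix_i-\hat u_i\hat x_i=u_i\delta x_i+\hat x_i\delta u_i$, we obtain

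$$\dot V\le-\delta\chi^\top\mathcal A\,\delta\chi.$$

Thus $\delta\chi$ is bounded and square integrable, with bounded derivative, so it tends to zero. As $\dot\chi$ is uniformly continuous, Barbalat's lemma gives $\dot\chi\to0$. Then (2) gives $u\to\hat u$.

Let $(x',u')$ be any steady state satisfying (3d) under the same load, with error $e'$. Then

$$Y(\hat u)(\hat e-e')=(u'-\hat u)\circ x'.$$

Choose $j$ maximizing $\rho=|\hat e_j-e_j'|$. We may assume $\rho>0$. If $\hat e_j-e_j'=\rho$, strict diagonal dominance gives $u_j'>\hat u_j$, and hence $\hat e_j\le0$. The other sign is symmetric. In both cases $|e_j'|=|\hat e_j|+\rho$.

Put $n=\sum_{i\ne j}r_i/r_j$. For $i\ne j$,

$$\hat e_i^2\le(|e_i'|+\rho)^2\le(1+n)e_i'^2+(1+1/n)\rho^2.$$

Summing with the weights gives

$$\sum_ir_i\hat e_i^2\le(1+n)\sum_{i\ne j}r_ie_i'^2+r_j\big(\hat e_j^2+(1+n)\rho^2\big)\le(1+n)\sum_ir_ie_i'^2.$$

Since $1+n\le\sum_ir_i/\min_ir_i$, part (i) follows.

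(ii) Near $\bar Q$, the equilibrium has $e_F=0$, and the controller state $u_F$ is interior. The function $V$ satisfies the same inequality for the linearized system. There, $\delta\chi\equiv0$ forces $\delta u_F\equiv0$, so LaSalle's principle shows that the Jacobian is Hurwitz. By (10), $J=\frac12\|\tilde d\|^2\le(1+W)J^*$.

(iii) Changing only $Q_0$ from its design value leaves $J^*=0$, and hence $e=0$. So column $0$ of $\Sigma(0)$ vanishes at $\bar Q$. Lemma 2 gives $c:=\Sigma_{0S}(0)G\ge0$. Along $Q_S=\bar Q_S+tG$, we have $y=ct+o(t)$. Letting $t\to0$ in (11) yields

$$\alpha\ge\frac{1+W}{W}\big(c^2+W(1+c)^2\big)\ge1+W.$$

Finally, $\theta_i<1$ gives $1+W\le\sum_ir_i/\min_ir_i$. Take a star whose center is the variable-volume zone and has the least weight. As its conductances grow, $\theta_i=g_{i0}/(g_{i0}+b_i+u_i)\to1$, so the bound is approached. ∎

### C. A coordinated algorithm

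Lemma 2 relies on exact rejection of the local load. We now allow an arbitrarily small additive error. Define

$$\kappa(W)=\begin{cases}1,&W\le1,\\[2pt](1+W)^2/(4W),&W>1,\end{cases}$$

which for $W>1$ is the Kantorovich constant. With $\gamma=\min(1,1/W)$ and a gain $K\ge1$, consider the static law

$$u_F\circ x_F=\bar u_F\circ\bar x_F+K\big(D_Fe_F+\gamma\Theta^\top D_Se_S\big).\tag{13}$$

**Theorem 4.** *Consider a mixed building.*

*(i) For every $\varepsilon>0$ and all sufficiently large $K$, controller (13) is robust on $\mathcal Q$ and achieves $J\le\kappa(W)J^*+\varepsilon$.*

*(ii) Suppose $|F|=1$, $W>1$ and $1\le\alpha<\kappa(W)$. Then there is $\varepsilon>0$ such that no robust controller achieves $J\le\alpha J^*+\varepsilon$ on $\mathcal Q$.*

For equal weights, the row sums of $\Theta$ give $W\le N-1$, and stars approach this value. The worst-case ratio over mixed buildings is therefore $N^2/(4(N-1))$.

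*Proof of (i):* The closed loop is $\mathcal C\dot\chi=-\mathcal B\chi+\text{const}$. Here $\mathcal B$ is obtained from $\mathcal A$ by adding $\operatorname{diag}(u_S)$ to block $(S,S)$, $KD_F$ to block $(F,F)$, and $K\gamma\Theta^\top D_S$ to block $(F,S)$.

Define $\mathcal B^-$ by subtracting the last term instead. The two matrices have the same diagonal, and $|\mathcal B_{kl}|\le-\mathcal B^-_{kl}$ for $k\ne l$. The principal block of $\mathcal B^-$ on the nodes outside $F$ is symmetric positive definite. The corresponding Schur complement on $F$ is

$$\hat Y+K(D_F-\gamma\Theta^\top D_S\Theta),\qquad\hat Y=Y(0)_{FF}-G^\top\Theta.$$

This is also symmetric positive definite, because $\hat Y$ is a Schur complement of a positive definite matrix and $\gamma W\le1$.

Both blocks have nonpositive off-diagonal entries, and thus nonnegative inverses. The block inversion formula gives $(\mathcal B^-)^{-1}\ge0$. Hence there is $\omega>0$ with $\mathcal B^-\omega>0$. The matrix $\operatorname{diag}(\omega)^{-1}\mathcal C^{-1}\mathcal B\operatorname{diag}(\omega)$ is then strictly diagonally dominant with positive diagonal. By Gershgorin's theorem, the closed loop is Hurwitz in every realization.

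At equilibrium,

$$\big[\hat Y+K(D_F+\gamma\Theta^\top D_S\Theta)\big]e_F=Q_F-\bar Q_F+G^\top d-K\gamma\Theta^\top D_Sd.$$

Thus $e=O(\|Q-\bar Q\|)$ uniformly in $K$, and the equilibrium is feasible on a ball independent of $K$. As $K\to\infty$, uniformly on this ball,

$$2J\to\tilde d^\top(I+\gamma^2AA^\top)(I+\gamma AA^\top)^{-2}\tilde d.$$

Compare with (10) in an eigenbasis of $AA^\top$. For each eigenvalue $\lambda\ge0$,

$$\frac{(1+\lambda)(1+\gamma^2\lambda)}{(1+\gamma\lambda)^2}=1+\frac{\lambda(1-\gamma)^2}{(1+\gamma\lambda)^2}\le1+\frac{(1-\gamma)^2}{4\gamma}=\kappa(W).\qquad∎$$

*Proof of (ii):* Suppose robust controllers achieve the bound with errors $\varepsilon_n\downarrow0$. We first locate loads at which zone $0$ responds strongly to its neighbors. We then construct walls that make this response unstable.

*Step 1: locating the loads.* Let $y_n(q,d)$ be the equilibrium error of zone $0$, where $q=Q_0-\bar Q_0$. This function is $C^1$. Put

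$$\rho_n=\varepsilon_n^{1/4},\qquad\varphi_n(q,d)=y_n(q,\rho_nd)/\rho_n.$$

Since $r_0y_n^2/2\le\alpha J^*+\varepsilon_n$, there is a constant $B$ such that $|\varphi_n|\le B\|d\|+o(1)$ uniformly. At $(q,d)=(0,\theta)$, equation (11) gives

$$\varphi_n^2+W(1+\varphi_n)^2\le\frac{\alpha W}{1+W}+o(1).$$

As a function of $\varphi_n$, the left side increases on $[-W/(1+W),\infty)$. At $-1/2$, it equals $(1+W)/4>\alpha W/(1+W)$. Hence there are constants $\frac12<c_0<c_1<1$ such that $\varphi_n(0,\theta)\le-c_1$ for large $n$.

Write $d=t\theta+p$ with $p\perp\theta$, and let $\ell$ be half the radius of $\mathcal Q$. For large $n$, minimize

$$\Psi_n=\varphi_n+c_0t+\Lambda\big(q^2+\|p\|^2+\max(t-1,0)^2\big)$$

over $|q|\le\ell$, $\|p\|\le1$ and $0\le t\le2$. Choose $\Lambda$ large and independent of $n$. Then, for large $n$:

- At $(q,t,p)=(0,1,0)$, we have $\Psi_n\le c_0-c_1<0$.
- On the faces $|q|=\ell$, $\|p\|=1$ and $t=2$, we have $\Psi_n>0$.
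- On the face $t=0$, we have $\Psi_n\ge-B^2/(4\Lambda)-o(1)>c_0-c_1$.

The minimizer is therefore interior. At this point, $\nabla\varphi_n$ is bounded independently of $n$, and $\partial_t\varphi_n\le-c_0$. In the original variables, $\partial_qy_n=\rho_n\partial_q\varphi_n\to0$ and $\nabla_dy_n=\nabla_d\varphi_n$.

By (8), the matrices $X_n=\partial T/\partial Q$ at these loads are bounded. A subsequence converges to a matrix $X$ with

$$X\mathbf 1_0=0,\qquad c:=-X_{0S}G\ge c_0.$$

By Lemma 1 and Hurwitz's theorem, $\det(I+X\Delta(z))$ has no zeros in $\Pi$ for any realization. Since $X\mathbf 1_0=0$, this determinant involves only the rows of $\Delta$ indexed by $S$.

*Step 2: constructing the walls.* In each wall $(0,i)$, let a chain with $k$ interior nodes carry the fraction $c_0/c$ of the conductance. A parallel resistor carries the rest, if any. Starting from zone $0$, make the resistances in the chain proportional to $\beta^k,\beta^{k-1},\dots,1$. Give each node a capacity equal to the reciprocal of the preceding resistance.

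The transformed node temperatures satisfy

$$(1+z)\vartheta_l=\vartheta_{l-1}+\beta(\vartheta_{l+1}-\vartheta_l),\qquad\vartheta_0=T_0,\quad\vartheta_{k+1}=T_i.$$

As $\beta\to0$, we have $\vartheta_k\to(1+z)^{-k}T_0$, and the last conductance tends to $g_{i0}c_0/c$. The rows of $\Delta$ indexed by $S$ therefore converge, locally uniformly in $\Pi$, to

$$(c_0/c)\big(1-(1+z)^{-k}\big)G\,\mathbf 1_0^\top.$$

It follows that

$$\det(I+X\Delta(z))\to1-c_0+c_0(1+z)^{-k},$$

and this limit has no zeros in $\Pi$. However, it vanishes at

$$z=\Big(\frac{c_0}{1-c_0}\Big)^{1/k}\exp(\mathrm i\pi/k)-1.$$

Since $c_0/(1-c_0)>1$ and $\cos^k(\pi/k)\to1$, this point lies in $\Pi$ for large $k$, a contradiction. ∎

### D. An extension

A small energy weight plays the role of the additive error, so Theorem 4 also gives a purely multiplicative result for problem (3).

**Corollary 1.** *Consider a mixed building with $|F|=1$ and $W>1$. Let $\alpha(w)$ be the infimum of the approximation ratios for (3) on $\mathcal Q$, over robust controllers with feasible equilibria. Then*

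$$\alpha(0)=1+W,\qquad\lim_{w\downarrow0}\alpha(w)=\frac{(1+W)^2}{4W}.$$

*Proof:* The first equality is Theorem 3. Let $\bar E$ bound $E$ on feasible steady states. A ratio $\alpha$ implies $J\le\alpha J^*+\alpha w\bar E$. Thus Theorem 4(ii) gives $\liminf_{w\downarrow0}\alpha(w)\ge\kappa:=\kappa(W)$.

Let $J_w,E_w$ be the costs at an optimum of (3). Since $J^*\le J_w\le J^*+w\bar E$, this optimum tends uniformly to (9) as $w\downarrow0$. For a small ball and small $w$, both it and the equilibrium of (13) are therefore close to the design state. So the latter has $E\le\sqrt\kappa\,E_w$, and $E_w\ge E_0$ for a constant $E_0>0$. Apply Theorem 4(i) with $\varepsilon=(\kappa-\sqrt\kappa)wE_0$. Then $J+wE\le\kappa(J_w+wE_w)$. ∎

## V. Numerical Investigations

We evaluate the exact ratios for an equally weighted star with a variable-volume center. The other zones have $R_i=15$ °C/kW and a constant flow of $0.01$ kg/s. Set points of $24$ °C and $T^o=25$ °C give a positive design load. We compare the wall resistance used in [1] with a much more conductive partition.

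| $R_{ij}$ (°C/kW) | $N$ | $W$ | Best ratio | Best ratio with small additive error |
|---|---|---|---|---|
| 23 | 4 | 0.39 | 1.39 | 1 |
| 23 | 10 | 1.18 | 2.18 | 1.01 |
| 1 | 4 | 2.59 | 3.59 | 1.24 |
| 1 | 10 | 7.76 | 8.76 | 2.47 |

With the walls of [1], controller (13) recovers almost all of the loss. With strong coupling, a substantial loss remains for every robust controller.

## VI. Conclusion and Future Work

This paper shows that the optimality obtained in [1] cannot in general be made independent of wall heat capacity within the controller class (4). For the equally weighted comfort cost under damper limits, independent thermostats achieve the best worst-case ratio, $N$. In mixed buildings near the design load, an arbitrarily small additive error improves this by a factor of less than four.

The lower bounds allow arbitrarily heavy walls, and they do not cover time-varying controllers or adaptive schemes whose equilibria are not exponentially stable. Future work includes finding the exact loss when wall capacities and response time are both bounded, when an individual building has several variable-volume zones, and when the energy weight is not small.
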